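\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Quadratic Expansion of Kullback-Leibler Divergence in General Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fuh, Kao and Pang state that the Kullback-Leibler divergence of a general hidden Markov model is a stationary expectation, and that it is locally one half of the quadratic form of the Fisher information. We give a short proof that never differentiates the filter. It combines a Taylor expansion on a finite window with one forgetting estimate, and it also gives a rate for the remainder. The printed hypotheses need a correction: we show by example that both assertions can fail under them. We therefore replace the conditions on derivatives by a third moment condition on the complete-data likelihood. The general state space, the autoregressive observations and the weighted ergodicity assumption are all retained, and no Doeblin condition is imposed.
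\end{abstract}

\noindent\textbf{Keywords:} filter stability, finite difference, Fisher information, hidden Markov model, Kullback-Leibler divergence.

\section{Introduction}

For independent observations, the Kullback-Leibler (KL) divergence between nearby parameters is approximately one half of the quadratic form of the Fisher information. Local minimax bounds and Akaike's criterion both rest on this fact. Its extension to general hidden Markov models (GHMMs) is the main result, Theorem~2, of Fuh, Kao and Pang \cite{FKP}.

The model is as follows. The hidden chain $\{X_n\}$ has transition density $p_\theta(x,x')$ and stationary density $\pi_\theta$ with respect to a $\sigma$-finite measure $Q$ on a general space $\mathcal X$, where $\theta\in\Theta\subseteq{\bf R}^q$. Given the hidden chain and the earlier observations, $Y_n\in{\bf R}^d$ has density $f(\cdot\,;\theta|X_n,Y_{n-1})$ with respect to a $\sigma$-finite measure $\tilde Q$. Thus $Z_n=(X_n,Y_n)$ is a Markov chain with initial and transition densities
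\[
\mu_\theta(z)=\pi_\theta(x)f(y;\theta|x),\qquad k_\theta(z,z')=p_\theta(x,x')f(y';\theta|x',y).
\]
As in \cite[Section 2]{Fuh}, whose definition \cite{FKP} adopts, $\mu_\theta$ is the stationary density of this chain. Let $L(\theta;Y_{0:n})$ be the density of $Y_{0:n}=(Y_0,\dots,Y_n)$, let $\ell=\log L$, and let $D$ denote differentiation in $\theta$. The KL-divergence and the Fisher information are
\begin{align}
K(\theta_1,\theta_0)&=\lim_{n\to\infty}\frac1n\big[\ell(\theta_1;Y_{0:n})-\ell(\theta_0;Y_{0:n})\big],\qquad P^{\theta_1}\text{-a.s.},\label{K}\\
I(\theta_0)&=-\lim_{n\to\infty}\frac1nD^2\ell(\theta_0;Y_{0:n}),\qquad P^{\theta_0}\text{-a.s.}\label{I}
\end{align}
The task is to show that these limits exist, to write them as stationary expectations, and to prove that
\begin{equation}\label{quad}
K(\theta_0+h,\theta_0)=\tfrac12h^\top I(\theta_0)h+o(\|h\|^2).
\end{equation}

The obstacle is that each increment of $\ell$ depends on the whole past. There are two established ways to handle its derivatives. The first conditions on the infinite past and controls sums of conditional means and covariances of the complete-data score; see \cite{BP,BRR,JP} and, closest to our setting, Douc, Moulines and Ryd\'en \cite{DMR}. The second adjoins the filter and its derivatives to the state and proves that the enlarged chain is ergodic \cite{LM,DM,TD1}. For analytic models one can also continue the filter to complex parameters \cite{TD2}. These works assume a finite state space or strong mixing, typically a transition density bounded above and away from zero. More recently, \cite{HLY} uses an enlarged chain for latent Markov models, and \cite{SR} obtains the expansion for finite-state Markov sources.

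The proof in \cite{FKP} takes the second route, with derivatives up to order three and with only weighted ergodicity of $\{Z_n\}$. It uses Harris recurrence results from \cite{Fuh}, which were questioned by Jensen \cite{Jensen}, a uniform law of large numbers for $D^3\ell$, and the continuity of $I$.

Our proof needs none of these. A second derivative is close to a second difference, and a second difference involves only values of $\ell$. Forgetting of the filter alone therefore gives the limit \eqref{I}. The same forgetting allows us to truncate the past in \eqref{K} to about $\log(1/\|h\|)$ observations, and on so short a window a crude Taylor expansion gives \eqref{quad}. The only outside tools are the ergodic theorem and its maximal inequality.

\emph{The theorem cannot be proved exactly as printed.} Example~\ref{ex1} is an i.i.d.\ model that satisfies conditions C1--C6 of \cite{FKP} and violates \eqref{quad}. Example~\ref{ex2} satisfies the conditions under which \cite{FKP} asserts that \eqref{K} exists, and that limit does not exist. We prove both assertions with one new moment condition, A3 below, in place of C3, C4 and C6. Remark~\ref{rem:compare} lists the differences between the two statements.

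Section~\ref{sec:main} contains the conditions and results, Section~\ref{sec:ex} the examples, and Section~\ref{sec:con} a conclusion. The proofs are in the Appendix.

\section{Main Results}\label{sec:main}

We first fix the conditions, then state three lemmas about finitely many observations, and finally state the two limit theorems.

\subsection{Notations and Conditions}

Extend $\{Z_t\}$ to a stationary chain indexed by $t\in\mathbb Z$, with law $P^\theta$ and shift $\sigma$. Write $E^\theta_z$ for expectation given $Z_0=z$, and $\partial_v$ for the derivative in $\theta$ along $v$. We assume the following on a ball $N_\delta(\theta_0)=\{\theta:\|\theta-\theta_0\|<\delta\}\subseteq\Theta$.

\medskip\noindent
A1. The density $p_\theta(x,x')$ is positive, finite and continuous in $\theta$, and $0<\sup_xf(y';\theta|x,y)<\infty$. For each $\theta$ there is a weight $w\ge1$ with $E^\theta w(Z_0)<\infty$ such that
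\[
\lim_{n\to\infty}\ \sup_{z,\ |\psi|\le w}\frac{|E^\theta_z\psi(Z_n)-E^\theta\psi(Z_0)|}{w(z)}=0.
\]

\noindent
A2. $E^{\theta_0}R_1^3<\infty$, where
\[
R_t=\sup_{\theta\in N_\delta(\theta_0)}\ \sup_{x,x'}\frac{f(Y_t;\theta|x,Y_{t-1})}{f(Y_t;\theta|x',Y_{t-1})}.
\]

\noindent
A3. The densities $\mu_\theta$ and $k_\theta$ are three times continuously differentiable in $\theta$. There is a finite function $b\ge0$ with $\sup_{\theta\in N_\delta(\theta_0)} E^\theta b(Z_0,Z_1)^3<\infty$ such that, for all unit vectors $v$ and $j=1,2,3$,
\[
|\partial_v^j\mu_\theta(z)|\le b(z,z')^j\mu_\theta(z),\qquad
|\partial_v^jk_\theta(z,z')|\le b(z,z')^jk_\theta(z,z').
\]

\begin{remark}
A1 is contained in C1--C2 of \cite{FKP}, and A2 follows from C5 with $r=3$. Like C5, it excludes an unbounded state observed in additive Gaussian noise \cite[Section 2.4]{Jensen}. A3 is a Cram\'er-type condition on one step of the fully observed chain, and says nothing about the filter. It bounds derivatives relative to the density, which C3, C4 and C6 do not.
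\end{remark}

Throughout, $C$ denotes a constant depending only on the model, $\theta_0$ and $\delta$. Put $\langle W\rangle=\int W\,dQ$ and
\[
{\bf P}_\theta(Y_1)W(x')=\int W(x)p_\theta(x,x')f(Y_1;\theta|x',Y_0)\,Q(dx).
\]
Let $W_m(\theta)$ be the filter, that is, the conditional density of $X_0$ given $Y_{-m:0}$ under $P^\theta$. It is a function of the observations, so we may study it under other parameters too. Define
\begin{align*}
g_m(\theta)&=\ell(\theta;Y_{-m:1})-\ell(\theta;Y_{-m:0})=\log\langle{\bf P}_\theta(Y_1)W_m(\theta)\rangle,\\
\tau_{m,n}(\theta)&=\tfrac12\langle|W_m(\theta)-W_n(\theta)|\rangle\in[0,1].
\end{align*}
Then
\begin{equation}\label{tele}
\ell(\theta;Y_{0:n})=\ell(\theta;Y_{0:1})+\sum_{m=1}^{n-1}g_m(\theta)\circ\sigma^m.
\end{equation}

\subsection{Preliminary Results}

Conditions A1--A3 are in force in this subsection. For $n\ge1$, let $F_\theta$ be the density of $Z_{-n:0}$ and let $S_n=2\sum_{t=-n+1}^0b(Z_{t-1},Z_t)$. Leibniz's rule gives the first bound below, integrating its case $j=1$ along a segment gives the second, and Minkowski's inequality gives the third:
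\begin{equation}\label{F}
|\partial_v^jF_\theta|\le S_n^jF_\theta\quad(j\le3),\qquad
F_{\theta'}\le e^{\|\theta'-\theta\|S_n}F_\theta,\qquad
E^\theta S_n^3\le Cn^3.
\end{equation}
In particular, the laws of $Z_{-n:0}$ under different parameters are equivalent. If $\xi$ is a function of $Z_{-n:0}$ with values in $[0,1]$, then splitting according to whether $\|\theta'-\theta\|S_n\le1$ gives
\begin{equation}\label{change}
E^{\theta'}\xi\le eE^\theta\xi+C(n\|\theta'-\theta\|)^3.
\end{equation}

The first lemma is the Taylor expansion. Its error is allowed to grow like $n^3$, so it needs no mixing.

\begin{lemma}\label{lem:taylor}
Let $n\ge1$, $\|h\|<\delta$ and $\ell(\theta)=\ell(\theta;Y_{-n:0})$. Then
\begin{align}
E^{\theta_0}\big|\ell(\theta_0+h)-2\ell(\theta_0)+\ell(\theta_0-h)-h^\top D^2\ell(\theta_0)h\big|&\le C(n\|h\|)^3,\label{T1}\\
\big|E^{\theta_0+h}[\ell(\theta_0+h)-\ell(\theta_0)]+\tfrac12h^\top E^{\theta_0}[D^2\ell(\theta_0)]h\big|&\le C(n\|h\|)^3,\label{T2}
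\end{align}
and both expectations in \eqref{T2} are finite.
\end{lemma}

The second lemma is the forgetting estimate. It concerns only the correctly specified filter.

\begin{lemma}\label{lem:forget}
There is $\rho\in(0,1)$ such that, for $1\le m\le n$ and $\|\theta-\theta_0\|\le\delta/2$,
\[
E^\theta\tau_{m,n}(\theta)\le C\rho^m+C(m\|\theta-\theta_0\|)^3.
\]
Here A2 may be weakened to $R_1<\infty$ a.s.
\end{lemma}

The third lemma passes from filters to log likelihoods.

\begin{lemma}\label{lem:log}
Let $\theta\in N_\delta(\theta_0)$. If $W,W'$ are probability densities and $\tau=\frac12\langle|W-W'|\rangle$, then
\[
\big|\log\langle{\bf P}_\theta(Y_1)W\rangle-\log\langle{\bf P}_\theta(Y_1)W'\rangle\big|\le\log(1+R_1\tau).
\]
For every random variable $\tau$ with values in $[0,1]$,
\[
E^\theta\log(1+R_1\tau)\le C(E^\theta\tau)^{3/4}+C\|\theta-\theta_0\|^3.
\]
\end{lemma}

\subsection{Main Results}

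We begin with the Fisher information, since \eqref{quad} presupposes that it exists.

\begin{theorem}\label{thm:I}
Assume A1--A3. Then $D^2g_m(\theta_0)$ converges $P^{\theta_0}$-a.s.\ and in $L^1(P^{\theta_0})$ to a random matrix $G$. The limit \eqref{I} exists, and $I(\theta_0)=-E^{\theta_0}G$.
\end{theorem}

\begin{theorem}\label{thm:K}
Assume A1--A3. There is $\delta'>0$ such that the following holds for every $\theta_1\in N_{\delta'}(\theta_0)$. For $i=0,1$, the filters $W_m(\theta_i)$ converge in $L^1(Q)$, $P^{\theta_1}$-a.s., to a density $W_\infty(\theta_i)$. The limit \eqref{K} exists, is finite, and equals
\begin{equation}\label{rep}
K(\theta_1,\theta_0)=E^{\theta_1}\Big[\log\langle{\bf P}_{\theta_1}(Y_1)W_\infty(\theta_1)\rangle-\log\langle{\bf P}_{\theta_0}(Y_1)W_\infty(\theta_0)\rangle\Big].
\end{equation}
Moreover, as $h=\theta_1-\theta_0\to0$,
\begin{equation}\label{rate}
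K(\theta_1,\theta_0)=\tfrac12h^\top I(\theta_0)h+O\Big(\big(\|h\|\log(1/\|h\|)\big)^{9/4}\Big).
\end{equation}
In particular, \eqref{quad} holds.
\end{theorem}

\begin{remark}\label{rem:stat}
Formula \eqref{rep} is the stationary representation of \cite{FKP}. Indeed, Bayes' formula gives
\[
W_{m+1}(\theta)\circ\sigma={\bf P}_\theta(Y_1)W_m(\theta)\big/\langle{\bf P}_\theta(Y_1)W_m(\theta)\rangle .
\]
This passes to $m=\infty$, because ${\bf P}_\theta(Y_1)$ is bounded on $L^1(Q)$ and the denominator is at least $\inf_xf(Y_1;\theta|x,Y_0)>0$. Hence the $P^{\theta_1}$-law $\omega_i$ of $(Z_0,W_\infty(\theta_i))$ is invariant for the Markov chain formed by $Z_n$ and the $\theta_i$-filter. By stationarity it is also the limit law of that chain. The two terms of \eqref{rep} are the log likelihood increments, called $g^0$ in \cite{FKP}, started from $\omega_1$ and $\omega_0$. The first is within $\log R_1$ of $\log f(Y_1;\theta_1|X_1,Y_0)$, so the two terms are separately integrable exactly when this variable is.
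\end{remark}

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:K} differs from Theorem~2 of \cite{FKP} in three respects.
\begin{enumerate}
\item Both assertions are proved under A1--A3. In \cite{FKP} the representation is stated under C1--C2 with $r=0$, and the expansion under C1--C6 with $r=3$. Examples \ref{ex2} and \ref{ex1}, respectively, refute these statements. We do not claim that A3 is the weakest repair.
\item The radius $\delta'$ may be smaller than $\delta$. Example~\ref{ex2} shows that this is unavoidable.
\item The filter is normalized. The unnormalized filter of \cite{FKP} has total mass $L(\theta;Y_{0:n})$, which typically tends to $0$ or $\infty$, so it is not recurrent. This observation is due to Jensen \cite[Section 2.2]{Jensen}. Normalization does not change $g^0$.
\end{enumerate}
Also, \cite{FKP} states its Fisher information theorem with $r=2$. We prove Theorem~\ref{thm:I} only with three derivatives, which is the setting of the expansion.
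\end{remark}

\section{Examples}\label{sec:ex}

The proofs do not depend on this section. In the first two examples we use the fact that multiplying $\tilde Q$ by a constant divides $f$ by that constant and leaves \eqref{K} and \eqref{I} unchanged.

\begin{example}\label{ex1}
Failure of the expansion under C1--C6.

Let $\mathcal X$ be a single point and $\theta_0=0$. With $\varphi$ the standard normal density, let the $Y_n$ be i.i.d.\ with density
\[
f(y;\theta)=(1-\theta^6)\varphi(y-\theta)+\theta^8\varphi(\theta^2y),\qquad|\theta|<\tfrac12.
\]
The $\theta$-derivatives of orders $0$ to $4$ are bounded uniformly in $(y,\theta)$. After rescaling $\tilde Q$ they are at most $1/2$ in absolute value. Take $w=1$. Apart from positivity and smoothness, C1--C6 with $r=3$ then ask only that these derivatives have finite moments and that $E^\theta\log|D^jf|<0$ for $0\le j\le3$. So all six conditions hold.

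For each $y$ we have $\log f(y;\theta)=\log\varphi(y-\theta)+O(\theta^6)$, and hence $I(0)=1$. For $\theta\ne0$, $f$ is the mixture of $N(\theta,1)$ and $N(0,\theta^{-4})$ with weights $1-\theta^6$ and $\theta^6$. The divergence of a mixture from $\varphi$ differs from the average divergence of its components by at most the entropy of the weights. Therefore
\[
K(\theta,0)=(1-\theta^6)\frac{\theta^2}2+\theta^6\,\frac{\theta^{-4}-1+4\log|\theta|}2+O\big(\theta^6\log(1/|\theta|)\big)=\theta^2+o(\theta^2).
\]
This is twice the value in \eqref{quad}.
\end{example}

\begin{example}\label{ex2}
Failure of the limit \eqref{K} under C1--C2.

Let $n_k=k!$ and $\mathcal X=\{(k,i):k\ge1,\ 1\le i\le2n_k\}$. Put $s(k,i)=2$ for $i\le n_k$ and $s(k,i)=-2$ otherwise, and let
\[
\alpha(k,i)=\exp\sum_{j=i+1}^{2n_k}s(k,j)=e^{-2\min(i,\,2n_k-i)}.
\]
From $(k,i)$, with probability $\alpha(k,i)$ the chain draws a new state from the law $\nu(k',i')\propto e^{-n_{k'}}$. Otherwise it moves to $(k,i+1)$. This kernel is positive and does not depend on $\theta$. The balance equations give $C^{-1}e^{-n_k}\le\pi(k,i)\le Cn_ke^{-n_k}$.

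The weight $w(k,i)=e^{(2n_k-i)/4}$ satisfies $E_xw(X_1)\le e^{-1/4}w(x)+\alpha(x)\nu(w)$ with $\nu(w)<\infty$, and each set $\{\alpha\ge\epsilon\}$ is small. By the geometric drift criterion \cite[Theorem 16.0.1]{MT}, the chain is $w$-uniformly ergodic.

Let $Y_n\in\{0,1\}$. Given $X_n=x$, let $Y_n=0$ with probability $e^{s(x)-3}$ under $\theta_0=0$, and with probability $0.99$ under every other $\theta$. After rescaling $\tilde Q$, C1 holds. So does C2 with $r=0$, which requires no continuity of $f$ in $\theta$.

The $\theta_0$-probability of $n+1$ zeros is $e^{-3(n+1)}a_n$, where $a_n=E\exp\sum_{t=0}^ns(X_t)$. The single path $(k,1),\dots,(k,n_k)$ shows that $a_{n_k-1}\ge C^{-1}e^{n_k}$. On the other hand, $e^s\alpha\le1$ and $E_x[e^{s(X_1)}\alpha(X_1)]\le2\alpha(x)$, so $E[\alpha(X_n)\exp\sum_{t=0}^ns(X_t)]\le2^n$. Splitting according to whether the first coordinate of $X_n$ exceeds $k$, we get
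\[
a_n\le2^ne^{2n_k}+Ce^{2n-n_{k+1}/2}.
\]
Take $n=\lfloor n_{k+1}/4\rfloor$. It follows that $\liminf n^{-1}\log a_n\le\log2$, whereas $\limsup n^{-1}\log a_n\ge1$.

Changing one observation changes $\ell(\theta_0;\cdot)$ by at most $5$. Under any $\theta_1\ne\theta_0$ the observations are i.i.d.\ and the ones have frequency $0.01$. So the upper and lower limits of $n^{-1}\ell(\theta_0;Y_{0:n})$ differ a.s.\ by at least $1-\log2-0.1>0$, while $n^{-1}\ell(\theta_1;Y_{0:n})$ converges. Thus \eqref{K} does not exist.

If we instead mix the two observation laws with weights $\cos^2\theta$ and $\sin^2\theta$, then A1--A3 hold for every $\delta$, and \eqref{K} still fails to exist at $\theta_1=\pi/2$.
\end{example}

\begin{example}
Models satisfying A1--A3.

If states and observations take finitely many values, and all transition and observation probabilities are positive and $C^3$ in $\theta$, then A1--A3 hold on a small ball with $w$ and $b$ constant. This covers the temporal restricted Boltzmann machine of \cite{FKP}.

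For a noncompact example, let $X_n=aX_{n-1}+\xi_n$ and $Y_n=\beta\tanh X_n+\zeta_n$, with independent standard normal noises, $\theta=(a,\beta)$ and $0<|a|<1$. One may take $w=1+x^2$ and $b=C(1+\|z\|^2+\|z'\|^2)$, and $\log R_1\le C(1+|Y_1|)$. This hidden chain is not uniformly ergodic, so it lies outside the setting of \cite{DMR}.
\end{example}

\section{Conclusion}\label{sec:con}

Under a third moment condition on the complete-data likelihood, the representation of the KL-divergence, the existence of the Fisher information and the relation between them all follow from forgetting of the filter itself. No stability theory for its derivatives is required. It would be useful to remove A2, which is inherited from \cite{FKP}, since linear Gaussian state space models do not satisfy it.

\appendix
\section{Appendix: Proofs of the Main Results}

We deduce the theorems from the lemmas and then prove the lemmas. By A1, each $P^\theta$ is ergodic. We use Birkhoff's theorem, also in the form given by Breiman \cite{Br}:
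\begin{equation}\label{erg}
\text{if }\xi_m\to\xi\text{ a.s.\ and }E\sup_m|\xi_m|<\infty,\quad\text{then}\quad\frac1n\sum_{m=1}^n\xi_m\circ\sigma^m\to E\xi\ \text{ a.s.}
\end{equation}
We also use the maximal ergodic inequality: $P(\sup_nn^{-1}\sum_{t=1}^n\xi_t>x)\le E\xi_1/x$ for a nonnegative stationary sequence and $x>0$.

\subsection{Proof of Theorem \ref{thm:I}}

The idea of bounding a derivative through a finite difference is that of the Landau--Kolmogorov inequalities.

\begin{proof}
Fix $m\ge1$, and put $\Delta=g_{m+1}-g_m$ and $u=\frac\delta2\rho^{m/3}$. If $\|\theta-\theta_0\|\le u$, then \eqref{change} and Lemma~\ref{lem:forget} give $E^{\theta_0}\tau_{m,m+1}(\theta)\le C(mu)^3$. Hence, by Lemma~\ref{lem:log},
\[
E^{\theta_0}|\Delta(\theta)|\le C(mu)^{9/4}.
\]
Now $\Delta$ is a signed sum of four log likelihoods, each of at most $m+3$ consecutive observations. Apply \eqref{T1} to each of them with $h=uv$, where $v$ is a unit vector. This gives
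\[
u^2E^{\theta_0}|v^\top D^2\Delta(\theta_0)v|\le C(mu)^{9/4}+C(mu)^3\le Cm^3u^{9/4}.
\]
By polarization,
\begin{equation}\label{hess}
E^{\theta_0}\|D^2g_{m+1}(\theta_0)-D^2g_m(\theta_0)\|\le Cm^3\rho^{m/12}.
\end{equation}
The right side is summable, and $D^2g_1(\theta_0)$ is integrable by Lemma~\ref{lem:taylor}. So $D^2g_m(\theta_0)$ converges a.s.\ and in $L^1$, and $\sup_m\|D^2g_m(\theta_0)\|$ is integrable. Differentiate \eqref{tele} twice and apply \eqref{erg}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:K}}

\begin{proof}
Let $\gamma=\frac12\log(1/\rho)$, and choose $\delta'\in(0,\delta/2]$ with $2\delta'\sup_\theta E^\theta b(Z_0,Z_1)<\gamma$. Let $h=\theta_1-\theta_0$ with $\|h\|<\delta'$, and put $\Omega_n=\{\|h\|S_n\le\gamma n\}$. By \eqref{F} and Lemma~\ref{lem:forget} at $\theta=\theta_0$,
\begin{equation}\label{mis}
E^{\theta_1}\big[\tau_{n-1,n}(\theta_0)1_{\Omega_n}\big]\le e^{\gamma n}E^{\theta_0}\tau_{n-1,n}(\theta_0)\le C\rho^{n/2},\qquad n\ge2.
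\end{equation}

\emph{Representation.} By Birkhoff's theorem and the choice of $\delta'$, the event $\Omega_n$ holds for all large $n$, $P^{\theta_1}$-a.s. So \eqref{mis} gives $\sum_n\tau_{n-1,n}(\theta_0)<\infty$, $P^{\theta_1}$-a.s. The same is true of $\sum_n\tau_{n-1,n}(\theta_1)$, by Lemma~\ref{lem:forget} applied on a small ball centered at $\theta_1$. Hence both filters converge in $L^1(Q)$. Define $g_\infty$ and $\tau_{m,\infty}$ from their limits.

By Lemma~\ref{lem:log}, $g_m(\theta_i)\to g_\infty(\theta_i)$ a.s., and $|g_m(\theta_i)-g_1(\theta_i)|\le\log(1+R_1)$, which is $P^{\theta_1}$-integrable. By Lemma~\ref{lem:taylor}, so is $g_1(\theta_1)-g_1(\theta_0)$. Now \eqref{tele} and \eqref{erg}, with $\xi_m=g_m(\theta_1)-g_m(\theta_0)$, give \eqref{rep}.

\emph{Expansion.} Let $0<\|h\|<\min(\delta',1/2)$ and $m=\lceil6\log\|h\|/\log\rho\rceil$, so that $\rho^m\le\|h\|^6$. By Jensen's inequality, $(S_n/n)^3\le\frac8n\sum_{t=-n+1}^0b(Z_{t-1},Z_t)^3$. The maximal inequality therefore gives $P^{\theta_1}(\bigcup_n\Omega_n^c)\le C\|h\|^3$. Summing \eqref{mis} over $n>m$, we obtain
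\[
E^{\theta_1}\tau_{m,\infty}(\theta_0)\le C\rho^{m/2}+C\|h\|^3\le C\|h\|^3.
\]
Letting $n\to\infty$ in Lemma~\ref{lem:forget} gives $E^{\theta_1}\tau_{m,\infty}(\theta_1)\le C(m\|h\|)^3$. Hence, by \eqref{rep} and Lemma~\ref{lem:log},
\[
\big|K(\theta_1,\theta_0)-E^{\theta_1}[g_m(\theta_1)-g_m(\theta_0)]\big|\le C(m\|h\|)^{9/4}.
\]
Applying \eqref{T2} to the two log likelihoods in $g_m$ gives
\[
\big|E^{\theta_1}[g_m(\theta_1)-g_m(\theta_0)]+\tfrac12h^\top E^{\theta_0}[D^2g_m(\theta_0)]h\big|\le C(m\|h\|)^3.
\]
Finally, summing \eqref{hess} from $m$ onward gives
\[
\big\|E^{\theta_0}[D^2g_m(\theta_0)]+I(\theta_0)\big\|\le Cm^3\rho^{m/12}\le Cm^3\|h\|^{1/2}.
\]
Since $m\le C\log(1/\|h\|)$, the last three displays prove \eqref{rate}.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:taylor}--\ref{lem:log}}

\begin{proof}[Proof of Lemma \ref{lem:taylor}]
Write $\hat E=E^{\theta_0}[\,\cdot\,|Y_{-n:0}]$, $V=\|h\|S_n$ and $\Lambda_s=F_{\theta_0+sh}/F_{\theta_0}$. With primes denoting derivatives in $s$, put
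\[
\lambda=\hat E\Lambda_1,\qquad A=\hat E\Lambda_0',\qquad B=\hat E\Lambda_0'',\qquad
T^3=\hat E\Big[V^3\Big(1+\Lambda_1+\int_0^1\Lambda_s\,ds\Big)\Big].
\]
Then $\log\lambda=\ell(\theta_0+h)-\ell(\theta_0)$ and $B-A^2=h^\top D^2\ell(\theta_0)h$.\footnote{Differentiation under the integral is legitimate for a.e.\ observation. By the fundamental theorem of calculus and \eqref{F}, the supremum of $\|DF_\theta\|$ over a small coordinate square centered at $\theta_0$ is at most $C\int(1+S_n^3)F_\theta\,d\theta$, integrated over that square. The same holds for $\|DF_\theta\|$ and $\|D^2F_\theta\|$ on a coordinate segment. These majorants are integrable in $z_{-n:0}$, again by \eqref{F}.}
By \eqref{F}, $E^{\theta_0}T^3\le C(n\|h\|)^3$. Taylor's formula, Jensen's inequality and \eqref{F} give
\begin{gather*}
|A|\le T,\qquad|B|\le T^2,\qquad|\lambda-1-A-\tfrac12B|\le T^3,\\
\log\lambda\ge-\hat EV\ge-T,\qquad-1\le\lambda\log\lambda\le\hat E[\Lambda_1V]\le\lambda+T^3.
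\end{gather*}
Consequently, with absolute implied constants,
\[
\log\lambda=A+\tfrac12(B-A^2)+O(T^3),\qquad\lambda\log\lambda=A+\tfrac12(B+A^2)+O(T^3).
\]
Indeed, for $T\le1/2$ these are Taylor expansions at $\lambda=1$, and for $T>1/2$ every term is $O(T^3)$.

Adding the first expansion for $h$ and for $-h$ proves \eqref{T1}. Next, $E^{\theta_0}\lambda=1$, so $E^{\theta_0}[A+B/2]=O(\|h\|^3)$ as $h\to0$. Since $A$ is linear and $B$ is quadratic in $h$, both have mean zero. Taking expectations in the second expansion now proves \eqref{T2}.
\end{proof}

The comparison of two independent hidden paths in the next proof comes from the filter stability literature \cite{KV,DFMP,DMRi}, and antisymmetric products of filters appear in \cite{AZ}. Step~1 is a standard drift argument, and Step~2 adapts the classical construction of small sets \cite[Chapter 5]{MT}.

\begin{proof}[Proof of Lemma \ref{lem:forget}]
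\emph{Step 1: rare events occur rarely.} We claim that there are $\varepsilon>0$ and an even integer $M\ge2$ with the following property. If $\chi_t=\chi(Z_t,Z_{t+1},Z_{t+2})\in\{0,1\}$ and $E^{\theta_0}\chi_0\le\varepsilon$, then
\begin{equation}\label{LD}
P^{\theta_0}\Big(\sum_{j=1}^J\chi_{jM}\ge J/3\Big)\le C2^{-J},\qquad J\ge1.
\end{equation}
Work under $\theta_0$, and put $a=Ew(Z_0)$ and $\kappa=(2a+4)^3$. By A1, fix $l\ge2$ with $E_zw(Z_l)\le(a+1)w(z)$. The function $\psi(z)=E_z[\kappa^{\chi_0}w(Z_l)]$ is at most $\kappa(a+1)w(z)$. Since $w(Z_l)$ is integrable, $E\psi(Z_0)\le a+1$ if $\varepsilon$ is small. By A1 again, there is an even $M>l$, not depending on $\chi$, with $E_z\psi(Z_{M-l})\le(a+2)w(z)$. Conditioning successively at the times $jM+l$ gives
\[
E\big[\kappa^{\chi_M+\dots+\chi_{JM}}w(Z_{JM+l})\big]\le a(a+2)^J.
\]
As $w\ge1$, Markov's inequality proves \eqref{LD}.

\emph{Step 2: good times.} Let $\underline p(x,s)>0$ be the minimum of $\min\{p_\theta(x,s),p_\theta(s,x)\}$ over $\|\theta-\theta_0\|\le\delta/2$. Fix a set $\mathcal D$ with $0<Q(\mathcal D)<\infty$, and let
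\[
\mathcal C_\eta=\big\{x:\ Q\{s\in\mathcal D:\underline p(x,s)\ge\eta\}\ge\tfrac23Q(\mathcal D)\big\}.
\]
These sets increase to $\mathcal X$ as $\eta\downarrow0$. Two subsets that each fill two thirds of $\mathcal D$ share one third of it. So the two-step transition density satisfies $p^{(2)}_\theta\ge\eta^2Q(\mathcal D)/3$ on $\mathcal C_\eta\times\mathcal C_\eta$. Call the time $t$ \emph{good} if
\[
X_t,X_{t+2}\in\mathcal C_\eta,\qquad R_{t+1}\le1/\eta,\qquad p^{(2)}_\theta(X_t,X_{t+2})\le1/\eta,
\]
and \emph{bad} otherwise. The set $\{p_\theta^{(2)}>1/\eta\}$ has measure at most $\eta$ under $\pi_{\theta_0}(x)Q(dx)Q(dx')$, and the $P^{\theta_0}$-law of $(X_0,X_2)$ is absolutely continuous with respect to that measure. We can thus fix $\eta$, not depending on $\theta$, such that $P^{\theta_0}(0\text{ is bad})\le\varepsilon$ and $c:=\eta^8Q(\mathcal D)^2/9<1$.

We may assume $J:=\lfloor m/M\rfloor\ge1$. Let $\mathcal B$ be the event that at least $J/3$ of the times $-M,-2M,\dots,-JM$ are bad. It depends only on $Z_{-m:0}$. By stationarity, \eqref{LD} and \eqref{change},
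\begin{equation}\label{bad}
P^\theta(\mathcal B)\le C2^{-J}+C(m\|\theta-\theta_0\|)^3.
\end{equation}

\emph{Step 3: two hidden paths.} Fix the observations. For $t=-JM,-JM+2,\dots,-2$, put
\[
\Gamma_t(x,s)=f(Y_{t+2};\theta|s,Y_{t+1})\int p_\theta(x,\tilde x)f(Y_{t+1};\theta|\tilde x,Y_t)p_\theta(\tilde x,s)\,Q(d\tilde x).
\]
Under $P^\theta$ and given $Y_{-m:0}$, the vector $(X_{-JM},X_{-JM+2},\dots,X_0)$ has a density of the form $\phi(x_{-JM})\prod_t\Gamma_t(x_t,x_{t+2})$. Given $Y_{-n:0}$, its density has the same form with another function $\phi'$. Let $\tilde E$ denote expectation over two independent paths, one drawn from each density.

Set $\phi_{-JM}=\phi$ and $\phi_{t+2}(s)=\int\phi_t(x)\Gamma_t(x,s)Q(dx)$, and define $\phi'_t$ likewise. Then $\phi_0=W_m(\theta)$ and $\phi'_0=W_n(\theta)$. Let
\[
d_t(x,x')=\phi_t(x)\phi'_t(x')-\phi_t(x')\phi'_t(x),\qquad
c_t=\frac{\Gamma_t(x',s)\Gamma_t(x,s')}{\Gamma_t(x,s)\Gamma_t(x',s')}.
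\]
By antisymmetry, $d_t(x,x')=d_t^+(x,x')-d_t^+(x',x)$. Hence, for a.e.\ $(s,s')$,
\begin{align*}
d_{t+2}(s,s')&=\iint d_t(x,x')\,\Gamma_t(x,s)\Gamma_t(x',s')\,Q(dx)Q(dx')\\
&=\iint d_t^+(x,x')\,\Gamma_t(x,s)\Gamma_t(x',s')\,(1-c_t)\,Q(dx)Q(dx').
\end{align*}
Take positive parts and iterate, starting from $d^+_{-JM}(x,x')\le\phi(x)\phi'(x')$. Since $\phi_0(x)-\phi_0'(x)=\int d_0(x,x')Q(dx')$, we obtain
\[
\tau_{m,n}(\theta)\le\iint d_0^+\,dQ\,dQ\le\tilde E\prod_t(1-c_t)^+,
\]
where $c_t$ is evaluated at the positions of the two paths at times $t$ and $t+2$.

The factors $f(Y_{t+2};\theta|\cdot,Y_{t+1})$ cancel in $c_t$. So $c_t$ is at least $R_{t+1}^{-2}$ times the same ratio formed with $p^{(2)}_\theta$ in place of $\Gamma_t$. In particular, $c_t\ge c$ whenever $t$ is good for both paths. If neither path lies in $\mathcal B$, there are at least $J/3$ such times. Therefore
\[
\tau_{m,n}(\theta)\le(1-c)^{J/3}+P^\theta(\mathcal B|Y_{-m:0})+P^\theta(\mathcal B|Y_{-n:0}).
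\]
Take expectations under $P^\theta$ and use \eqref{bad}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:log}]
Write $f(x)=f(Y_1;\theta|x,Y_0)$. The quantity $\langle{\bf P}_\theta(Y_1)W\rangle$ is the $W$-average of a function with values between $\inf f$ and $\sup f$. So the two averages are at least $\inf f$ and differ by at most $\tau\sup f$. This proves the first bound.

For the second, put $V=2\|\theta-\theta_0\|b(Z_0,Z_1)$ and $\tilde R=R_1e^{-V^3}$. By \eqref{F} and A2, $E^\theta\tilde R^3\le E^{\theta_0}[R_1^3e^{V-3V^3}]\le C$. Since $\log(1+x)\le x^{3/4}$ for $x\ge0$, we have $\log(1+R_1\tau)\le V^3+(\tilde R\tau)^{3/4}$. H\"older's inequality now gives
\[
E^\theta\log(1+R_1\tau)\le C\|\theta-\theta_0\|^3+(E^\theta\tilde R^3)^{1/4}(E^\theta\tau)^{3/4}.\qedhere
\]
\end{proof}

\end{document}
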